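# Gradient methods under the Polyak–Łojasiewicz condition with a relative gradient error: optimal complexity and an optimal trajectory bound

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

First-order methods are the usual tool for large optimization problems, and their linear convergence does not require convexity. Polyak [1] showed that for an $L$-smooth function satisfying the Polyak–Łojasiewicz (PL) condition with constant $\mu$, gradient descent reduces an initial gap $\Delta$ to $\varepsilon$ in $O(\kappa\ln(\Delta/\varepsilon))$ steps, where $\kappa=L/\mu$. Yue, Fang and Lin [2] proved that this is optimal for deterministic methods with exact gradients, in a dimension that grows with the number of steps.

Often the gradient is known only with a relative error $\alpha<1$. This model appears in [3] and arises naturally in derivative-free optimization [4]. If $L$ is known, gradient descent needs $O(\kappa(1-\alpha)^{-1}\ln(\Delta/\varepsilon))$ steps [3, 5].

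Puchinin and Stonyakin [6] proposed a method that adapts to both $L$ and $\alpha$. It requires $\alpha<1/2$ and a number $L_{\min}\in[\mu,L]$. Their main result (Theorem 2 there, with $\alpha_{\min}=0$) bounds the number of iterations and the distance from the starting point by

$$
\frac{8\kappa}{(1-2\alpha)^3}\Big(\frac{L}{L_{\min}}\Big)^2\ln\frac\Delta\varepsilon
\qquad\text{and}\qquad
\frac{16\kappa}{(1-2\alpha)^3}\Big(\frac{L}{L_{\min}}\Big)^2\sqrt{\frac{2\Delta}{L_{\min}}}. \tag{1}
$$

Recently Vasin, Tyurin and Gasnikov [7, Theorem 2.2] obtained adaptivity for all $\alpha<1$, with a bound of order at least $\kappa(1-\alpha)^{-4}\ln(\Delta/\varepsilon)$. Related upper bounds, which combine function values with inaccurate directions when $L$ is known, are given in [8].

Less is known about lower bounds. For strongly convex quadratics, Vasin and Gasnikov [9] proved a bound of order $\big(\frac{1+\alpha}{1-\alpha}\kappa\big)^{\gamma}\ln(1/\varepsilon)$ with $\gamma=\pi/(2\pi-2\arcsin\alpha)<1$. It applies in high dimension to methods that stay in the span of the returned vectors. A method with access to function values need not do so, since it can correct the gradient by finite differences.

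In this paper both estimates in (1) are replaced by optimal ones, for all $\alpha\in[0,1)$. We give a deterministic method that knows none of $L,\mu,\alpha$. For a chosen $\eta\in(0,1/2]$, and apart from a start-up term independent of $\varepsilon$, its number of oracle calls in $\mathbb R^n$ and the length of its trajectory are at most

$$
\frac{16}{\eta}\min\Big\{n,\frac1{1-\alpha^2}\Big\}\,\kappa\ln\frac\Delta\varepsilon
\qquad\text{and}\qquad
\frac{2}{(1-\eta)(1-\alpha)}\sqrt{\frac{2\Delta}{\mu}}
$$

(Theorem 1). The second bound is exact, up to the factor $1-\eta$, among deterministic methods that do not know the parameters (Theorem 2). Our main result is that the first bound is optimal in its joint dependence on $n,\alpha,\kappa,\varepsilon$, for every $n\ge30$ and $\kappa\ge2$. This holds even against randomized methods that know all the parameters and see exact function values (Theorem 3).

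## 2. Problem statement and basic notions

We minimize a differentiable function $f:\mathbb R^n\to\mathbb R$ that attains its minimum $f^*$. All norms are Euclidean.

**Definition 1.** The function $f$ is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz. In that case

$$
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac L2\|y-x\|^2. \tag{2}
$$

**Definition 2.** The function $f$ satisfies the *PL condition* with constant $\mu>0$ if

$$
\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*)\quad\text{for all }x. \tag{3}
$$

**Definition 3.** A pair $(f,\tilde\nabla f)$ is *admissible* with parameters $L,\mu,\alpha$, where $0\le\alpha<1$, if $f$ is $L$-smooth, satisfies (3), and

$$
\|\tilde\nabla f(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|\quad\text{for all }x. \tag{4}
$$

An *oracle call* at $x$ returns $f(x)$ and $\tilde\nabla f(x)$, which is the information used in [6, 7]. An *$\varepsilon$-solution* is a point with $f(x)-f^*\le\varepsilon$. We write

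$$
\kappa=L/\mu,\qquad \Delta=f(x^0)-f^*,\qquad m=\min\{n,\,1/(1-\alpha^2)\}.
$$

Condition (4) implies

$$
(1-\alpha)\|\nabla f(x)\|\le\|\tilde\nabla f(x)\|\le2\|\nabla f(x)\|. \tag{5}
$$

## 3. Gradient descent with an adaptive step size

The method does not estimate $\alpha$. It applies a test of Armijo type [10] to two kinds of directions: the inexact gradient and a finite-difference gradient [4].

A *trial* at the current point $x$, with direction $d$ and step $h$, calls the oracle at $x-hd$ and checks whether

$$
f(x)-f(x-hd)\ge\frac{1-\eta}{2}\,h\|d\|\max\{\|d\|,\|\tilde\nabla f(x)\|\}. \tag{6}
$$

If (6) holds, the trial is accepted: $x:=x-hd$ and $h:=2h$. Otherwise $h:=h/2$.

> **Algorithm 1.** Input: $x^0$, $h_0>0$, $\eta\in(0,1/2]$.
>
> 1. Call the oracle at $x:=x^0$. Set $h:=h_0$, $h':=h_0$, $j:=0$.
> 2. Make $n$ trials with step $h$, each in the current direction $d=\tilde\nabla f(x)$.
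> 3. Put $\rho=2^{-j}h_0\|\tilde\nabla f(x)\|/\sqrt n$ and $d_i=(f(x+\rho e_i)-f(x))/\rho$ for $i=1,\dots,n$. Make one trial with this $d$ and step $h'$.
> 4. Set $j:=j+1$ and return to step 2.
>
> Stop if $\tilde\nabla f(x)=0$, since $x$ is then optimal.
>
> Output: $x^N$, the current point after $N$ calls following step 1.

### 3.1. Rate of convergence

Let $g=\nabla f(x)$ and $D=f(x)-f(x-hd)$. Suppose that $\|d-g\|\le\beta\|g\|$ with $\beta<1$. Then $2\langle g,d\rangle\ge\|d\|^2+(1-\beta^2)\|g\|^2$, and (2) gives

$$
D\ge\frac h2\Big[(1-\beta^2)\|g\|^2+(1-Lh)\|d\|^2\Big]. \tag{7}
$$

In step 2 we may take $\beta=\alpha$. Put $\ell=\big|\lceil\log_2(Lh_0/\eta)\rceil\big|$. In step 3, (2) and (5) give $\|d-g\|\le\sqrt nL\rho/2\le2^{-j}Lh_0\|g\|$, so for $j\ge\ell$ we may take $\beta=\eta$. In this subsection we consider only these two kinds of trials.

Every such trial with $Lh\le\eta$ is accepted. For step 2 this is immediate from (7). For step 3, (7) gives $D\ge\frac h2(1-\eta)(\|g\|^2+\|d\|^2)$, and $\|g\|^2+\|d\|^2\ge2\|g\|\|d\|\ge\|\tilde\nabla f(x)\|\|d\|$.

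Call an accepted trial *productive* if $Lh>\eta/2$. If $Lh\le1$, then (7) gives $D\ge\frac h2(1-\beta^2)\|g\|^2$. If $Lh>1$, then (6) gives $\frac h2\|d\|^2\le2D$, and (7) yields

$$
\tfrac h2(1-\beta^2)\|g\|^2\le D+2(Lh-1)D\le2LhD .
$$

In both cases a productive trial has $D\ge\frac{\eta}{4L}(1-\beta^2)\|g\|^2$. By (3), it multiplies $f(x)-f^*$ by at most $1-\eta(1-\beta^2)/(2\kappa)$. No trial increases $f$.

To count productive trials, consider the integer $i=\lceil\log_2(Lh/\eta)\rceil$. A rejection requires $i\ge1$, and an unproductive acceptance requires $i\le-1$. Both decrease $|i|$ by one, whereas a productive trial increases it by one. Hence, among $p$ successive trials with the same step variable, at least $(p-|i_0|)/2$ are productive, where $i_0$ is the initial value of $i$.

The first $N$ calls include at least $N/3$ trials of step 2, for which $|i_0|=\ell$. They also include at least $N/(3n)-1-\ell$ trials of step 3 with $j\ge\ell$, for which $|i_0|\le2\ell$ and $1-\beta^2\ge3/4$. Therefore

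$$
\ln\frac{\Delta}{f(x^N)-f^*}\ge\frac\eta\kappa\max\Big\{\frac{(1-\alpha^2)(N-3\ell)}{12},\ \frac{N/n-9\ell-3}{16}\Big\}. \tag{8}
$$

### 3.2. Length of the trajectory

We use the Łojasiewicz length argument, as in [11]. Let any accepted trial change the gap from $\Delta_-$ to $\Delta_+$. By (6), (5) and (3),

$$
h\|d\|\le\frac{2(\Delta_--\Delta_+)}{(1-\eta)(1-\alpha)\sqrt{2\mu\Delta_-}}\le\frac{2\sqrt{2/\mu}}{(1-\eta)(1-\alpha)}\big(\sqrt{\Delta_-}-\sqrt{\Delta_+}\big).
$$

The right-hand side telescopes. Together with (8), this proves the following.

**Theorem 1.** *Let $(f,\tilde\nabla f)$ be admissible with any $\alpha\in[0,1)$, and let $0<\varepsilon<\Delta$. Then $x^N$ is an $\varepsilon$-solution whenever*

$$
N\ge m\Big(\frac{16\kappa}{\eta}\ln\frac\Delta\varepsilon+9\ell+3\Big),\qquad \ell=\big|\lceil\log_2(Lh_0/\eta)\rceil\big|.
$$

*Moreover,*

$$
\sum_{k\ge0}\|x^{k+1}-x^k\|\le\frac{2}{(1-\eta)(1-\alpha)}\sqrt{\frac{2\Delta}{\mu}}. \tag{9}
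$$

**Remark 1.** The radius in (1) is at least $16\sqrt\kappa\,(1-2\alpha)^{-3}\sqrt{2\Delta/\mu}$, while (9) does not depend on $L$.

**Remark 2.** The stopping rule of [6] carries over. If a bound $\bar\alpha\in[\alpha,1)$ is known, then $\|\tilde\nabla f(x)\|^2\le2\epsilon(1-\bar\alpha)^2$ implies $f(x)-f^*\le\epsilon/\mu$, by (3) and (5).

## 4. Lower bounds

Below, $C$ denotes absolute constants whose values may change. Let $\chi(s)=0$ for $s\le1$, $\chi(s)=\sin^2\frac{\pi(s-1)}2$ for $1\le s\le2$, and $\chi(s)=1$ for $s\ge2$. Note that $\chi'=\pi\sqrt{\chi(1-\chi)}$.

### 4.1. Distance from the starting point

Let $n\ge2$ and $x^0=0$. Consider a deterministic method that is given no parameters and whose iterates satisfy $f(x^N)\to f^*$ for every admissible pair. Fix $\alpha,\mu,\Delta$, a number $q\in(1/2,1)$ and $0<\varepsilon\le(1-q)^2\Delta$. Put

$$
G=\sqrt\mu/q,\qquad G_0=(1-\alpha)G/(2q),\qquad \varphi_0(x)=\sqrt{2\Delta}+G_0x_1 .
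$$

Run the method on $f_0=\varphi_0^2/2$ with the inexact gradient $2q\nabla f_0=(1-\alpha)G\varphi_0e_1$. This pair is admissible, with error $2q-1<1$. The first $\varepsilon$-solution $x^N$ has $|\varphi_0(x^N)|\le(1-q)\sqrt{2\Delta}$. Hence

$$
\|x^N-x^0\|\ge\frac{q\sqrt{2\Delta}}{G_0}=\frac{2q^3}{1-\alpha}\sqrt{\frac{2\Delta}{\mu}}. \tag{10}
$$

We now reproduce this run on a function with PL constant $\mu$. Let $Z$ be the finite set of iterates and call points so far. Choose a unit vector $e$ such that $\langle e,e_1\rangle^2\le1-q$ and $\langle e,\cdot\rangle$ is injective on $Z$. Choose $w\in C_c^\infty(\mathbb R)$ equal to the constant $(G_0-G)z_1$ near $\langle e,z\rangle$, for each $z\in Z$. For large $\Lambda$, set

$$
\varphi(x)=\sqrt{2\Delta}+Gx_1+\big(1-\chi(|x_1|/\Lambda)\big)\,w(\langle e,x\rangle),\qquad f=\varphi^2/2 .
$$

Then $\nabla\varphi=G'e_1+\lambda e$ with $G'=G+O(1/\Lambda)\ge\sqrt q\,G$. So $\|\nabla\varphi\|\ge qG=\sqrt\mu$. Since $\varphi$ changes sign, $f^*=0$, and (3) follows.

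The gradient $\nabla\varphi$ is bounded and Lipschitz, and it varies only in a slab where $\varphi$ is bounded. So $f$ is $L$-smooth for some $L$. On $Z$ we have $\varphi=\varphi_0$ and $\nabla\varphi=Ge_1$. The inexact gradient $(1-\alpha)\nabla f$ therefore gives the same answers as before, and we obtain the following.

**Theorem 2.** *Let $n\ge2$, and consider a deterministic method that is given no parameters and converges in value on every admissible pair. For all $\alpha\in[0,1)$, $\mu,\Delta>0$, $q\in(1/2,1)$ and $0<\varepsilon\le(1-q)^2\Delta$, there is an admissible pair with these $\alpha,\mu,\Delta$ and some finite $L$ on which the method's first $\varepsilon$-solution satisfies (10).*

**Remark 3.** It is essential that $L$ is unknown. For the fixed step $h=\eta/L$, (7) gives $D\ge h\|d\|\|g\|\sqrt{(1-\eta)(1-\alpha^2)}$. The argument of Section 3.2 then bounds the length by $\sqrt{2\Delta/(\mu(1-\eta)(1-\alpha^2))}$. Adaptivity thus costs a factor of order $(1-\alpha)^{-1/2}$ in distance.

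### 4.2. Scalar queries

To bound the number of calls, we pass to an auxiliary oracle. A *scalar query* is a pair $(x,e)$, and its answer is

$$
f(x),\qquad\|\nabla f(x)\|,\qquad\langle\nabla f(x),e\rangle .
$$

Section 4.6 shows that an inexact gradient can be produced from $O(n/m)$ scalar queries. Sections 4.3–4.5 prove the following statement.

**(H)** *There is an absolute $c_0>0$ such that, for all $n\ge30$, $\kappa\ge2$ and $0<\delta\le1/8$, there is a random function $f$ on $\mathbb R^n$ with two properties.*

- *It is $L$-smooth and satisfies (3) with $\mu=L/\kappa$, where $L$, $x^0$ and $\Delta>0$ are not random.*
- *Any strategy making at most $c_0n\kappa\ln(1/\delta)$ scalar queries queries a $\delta\Delta$-solution with probability at most $1/50$.*

It suffices to consider deterministic strategies.

Hiding a descending path goes back to Vavasis [12] and to Bubeck and Mikulincer [13]. Nested copies of such paths are used in [14] for stationary points in fixed dimension. Comparison with a truncated function is standard [15], and exact values are treated as linear measurements in [16]. No result of these papers is needed below.

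We use three elementary facts. In the first two, $u$ is uniform on the unit sphere of $\mathbb R^p$.

**(F1)** For fixed $v$ and $\rho<1$, $\mathbb P(\|u-v\|\le\rho)\le\rho^{p-1}$. Indeed, the cap is part of the boundary of a convex body contained in a ball of radius $\rho$, so its area is at most that of a sphere of radius $\rho$.

**(F2)** Suppose $v_1,\dots,v_k$ are chosen successively, each depending only on the earlier *measurements* $\langle u,v_i\rangle$. Then $\mathbb P(\min_i\|u-v_i\|\le1/2)\le4k/(3p)$.

To see this, assume $k\le p$, orthonormalize the $v_i$, and pad them to $k$ vectors. After each measurement, the unmeasured component of $u$ is conditionally uniform on a sphere. So the projection $Pu$ onto the span satisfies $\mathbb E\|Pu\|^2=k/p$. The event implies $\|Pu\|^2\ge3/4$, and Markov's inequality applies.

**(F3)** Let $1=\nu_0\le\dots\le\nu_K\le\infty$ be random, with $\mathbb P(\nu_k<\infty,\ \nu_{k+1}-\nu_k<M')\le1/100$ for each $k<K$. Then $\mathbb P(\nu_K\le KM'/2)\le1/50$. Indeed, on this event at least $K/2$ increments are less than $M'$, and Markov's inequality applies again.

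### 4.3. Bounded condition numbers

Let $\vartheta\le1/2$ be a small absolute constant, and let $u_k$ be independent uniform unit vectors. Put $r_k=(\vartheta/4)^k$, $z_0=x^0=0$, $z_{k+1}=z_k+\vartheta r_ku_k$, and

$$
f(x)=\tfrac12\|x\|^2-\sum_{k<K}\big(1-\chi(\|x-z_k\|/r_k)\big)\langle x-z_k,\,z_{k+1}-z_k\rangle .
$$

Since $B(z_{k+1},2r_{k+1})\subset B(z_k,r_k)$, the Hessians of the summands live in disjoint annuli. Each has norm at most $C\vartheta$. For small $\vartheta$, the function $f$ is therefore $\frac23$-strongly convex and $\frac43$-smooth.

Its minimizer is $z_K$, and $f(0)=0$. Expanding $f(z_K)$ gives $\Delta=\frac12\vartheta^2\sum_{k<K}r_k^2\le\frac23\vartheta^2$. Take the largest $K$ with $8\delta\le(\vartheta/4)^{2K-2}$. Then $K\ge\ln(1/\delta)/C$, and every $\delta\Delta$-solution is within $\vartheta\sqrt{2\delta}\le2r_K$ of $z_K$.

Let $\nu_0=1$, and for $k\ge1$ let $\nu_k$ be the index of the first query within $2r_k$ of $z_k$. The run up to the choice of that query depends only on $u_0,\dots,u_{k-1}$. Condition on these vectors.

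Until query $\nu_{k+1}$, the answers come from the sum truncated after its $k$-th term. Measuring $u_k$ against $v=(x-z_k)/(\vartheta r_k)$ determines the value. It also determines $g_0$ and $\lambda$ such that the gradient equals $g_0+\lambda u_k$. Two more measurements, against $g_0$ and $e$, complete the answer. At query $\nu_{k+1}$ we have $\|u_k-v\|\le1/2$.

So (F3) applies with $M'=\lfloor n/400\rfloor$ if $n\ge400$, by (F2). If $30\le n<400$, it applies with $M'=1$, by (F1). This proves (H) for $2\le\kappa\le\kappa_0$, for any absolute constant $\kappa_0$.

### 4.4. A hard function for large condition numbers

Let $A$ be a large absolute constant. Let $T\ge T_*$, where $T_*$ is an absolute constant chosen after $A$. Put

$$
T_j=T^{\,0.9^j}\ \ (j\ge-1),\qquad J=\max\{j:T_j\ge A\}\ge1,\qquad H=\lfloor\tfrac1{18}\log_2T\rfloor\ge2 .
$$

Since $T_j\ge A^{(10/9)^{J-j}}$, for each fixed $p>0$ the sum $\sum_{j\le J}T_j^{-p}$ is as small as we wish when $A$ is large. We also have

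$$
T_{j-1}\le T_{j+3}^2,\qquad T_{j-1}T_{j+3}\le T_jT_{j+1},\qquad 4^HT\le T_{-1}. \tag{11}
$$

Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and regard $t$ as time. A *well* with depth $a$, centre $z$ and radius $r$ is the function $a\chi(\|y-z\|/r)$. The factor $\chi(\|y-z\|/r)$ is its *profile*. At each time we keep a finite stack of wells, and those below the top one are called *walls*. Define

$$
F(t,y)=b(t)+Q(y)+\sum_{\text{wells at time }t}a\,\chi(\|y-z\|/r),\qquad b(t)=\frac{t^2}{T},\quad Q(y)=(\|y\|-T_1)_+^2 . \tag{12}
$$

The top well will follow a random path, and the walls will conceal its position.

**Operations.** For $t\le-4T$ there is one well, with $z=0$, $r=T_1$ and $a=T+4(t+5T)_+^2/T$. Afterwards the top depth grows at rate $(-b')_+$, and in addition we apply the following operations. In them, $\lambda=\chi(1+\text{elapsed fraction of the duration})$.

- A *move* to $(\hat z,\hat r)$ takes the top centre and radius along $(1-\lambda)(z,r)+\lambda(\hat z,\hat r)$.
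- A *$\sigma$-split* instantly replaces the top well $(a,z,r)$ by a wall $(a-\sigma r,z,r)$ and a top well $(\sigma r,z,r)$.
- A *merge* transfers the fraction $\lambda$ of the depth of the highest wall to the top well. At its end that wall is deleted.

Operations are grouped into blocks and epochs. Each block or epoch begins by splitting the top well, whose centre and radius at that moment we denote by $z$ and $R$. Each of its own moves leads to a *target* with centre $z+Ru/2$. Here the *direction* $u$ is a new independent uniform unit vector in $\mathbb R^{n-1}$.

A **block** of generation $j\in\{0,\dots,J\}$ and scale $\sigma$ has $R=\sigma T_{j+2}$ and lasts $\sigma T_j$. Put $B_J=0$, and $B_j=\lfloor T_j/(T_{j+1}+T_{j+2})\rfloor-1$ for $j<J$. The block consists of:

1. a $\sigma$-split;
2. $B_j$ repetitions of a move of duration $R$ to a target of radius $\sigma T_{j+3}$, followed by a block of generation $j+1$ and scale $\sigma$;
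3. a move to a last target of radius $\sigma T_{j+3}$, which takes all the spare time (at least $R$);
4. a merge of duration $\sigma T_{j+1}$.

**Stage** $i\ge0$ is the interval $[-4\sigma T,-2\sigma T]$ with $\sigma=2^{-i}$. On it, $4\sigma\le-b'\le8\sigma$.

**Epoch** $k\ge0$ consists of the stages $kH,\dots,kH+H-1$. With $s=2^{-kH}$, it has $R=sT_1$ and begins with an $s$-split. Each of its first $H-1$ stages consists of a move of duration $\sigma T$ to a target of radius $\sigma T_2$, followed by a block of generation $0$ and scale $\sigma$. Its last stage is a single move to a target of radius $2^{-H}R$.

We run epochs $0,\dots,K-1$ and then apply no further operations. Only the centres are random. Since $B_j\ge(1-3T_j^{-0.09})T_j/T_{j+1}$ for $j<J$, each of the first $H-1$ stages of an epoch contains at least $T/(2T_j)$ blocks of generation $j$.

**Nesting.** Every target has radius at most $R/4$, and inclusion of balls in a fixed ball is preserved by convex combinations. Hence all balls $B(z,r)$ lie in $B(0,T_1)$, and a well $(z,r)$ above a well $(z_0,r_0)$ satisfies

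$$
B(z,r)\subset B(z_0,r_0). \tag{13}
$$

In fact $B(z,2r)\subset B(z_0,r_0)$, unless the upper well is the top one and is making its first move after a split.

By (13), lower wells have pointwise smaller profiles. Also, wherever the lower well has a nonzero gradient, $\|y-z_0\|\ge r_0\ge\|z-z_0\|$, so that $\langle y-z_0,y-z\rangle\ge0$. The same applies to $Q$. The $y$-gradients in (12) thus have nonnegative pairwise inner products, and

$$
\|\nabla_yF\|^2\ge4Q+\sum_{\text{wells}}\frac{\pi^2a^2}{r^2}\,\chi(1-\chi), \tag{14}
$$

where $\chi$ stands for the profile of the well.

**Sizes.** During an own move of a block or epoch, the top depth equals its value just after that block's or epoch's split, plus the subsequent decrease of $b$. In particular, by (11), the wall of a block has depth at most $17\sigma^2T_{j-1}$. The top well therefore has the following parameters.

| Period | depth $a$ | radius $r$ | bound on $a'$ |
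|---|---|---|---|
| move of a block | $[\sigma^2T_{j+2},\,9\sigma^2T_j]$ | $[\sigma T_{j+4},\,\sigma T_{j+2}]$ | $8\sigma$ |
| merge of a block | $[\sigma^2T_j,\,C\sigma^2T_{j-1}]$ | $\sigma T_{j+3}$ | $C\sigma T_{j-1}/T_{j+1}$ |
| move of an epoch | $[s^2T_1,\,17s^2T]$ | $[\sigma T_3,\,sT_1]$ | $8\sigma$ |

The last row remains valid after the last epoch, with the last values of $s$ and $\sigma$. Every move lasts at least $R\ge r$ and changes $z$ and $r$ by at most $2R$. With (11), this gives for the top well at all $t\ge-4T$

$$
\frac{r^2}T\le a\le Cr^2,\quad 0\le a'\le\frac{Ca}r,\quad|a''|\le C,\quad\|z'\|+|r'|\le C,\quad\|z''\|+|r''|\le\frac Cr . \tag{15}
$$

The table also shows that $a\ge2\sigma r$ before each $\sigma$-split. So every wall has $a\le Cr^2$, and $a\ge r^2/T$ unless it is being merged.

**Smoothness of $F$.** By the chain rule and the bounds on $z$ and $r$ in (15), the second derivatives of a well in $(t,y)$ are at most $C(|a''|+|a'|/r+a/r^2)$. This is bounded for the top well, including for $t\le-4T$. It is bounded for a wall being merged, whose $|a'|$ is at most that of the top well. It is also bounded for the remaining walls, whose Hessians live in disjoint annuli.

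Let $\chi_1$ be the top profile. At each junction between operations, and at $t=-4T$ and $t=0$, both one-sided values of $\partial_tF$ equal $b'(1-\chi_1)$. The functions $F$ and $\nabla_yF$ are continuous there as well. Thus $F$ is $C$-smooth. Its minimum is $0$, attained at $t=0$ at the centre of the top well.

**A dichotomy.** We show that, for an absolute $C_1\ge1$, at every point

$$
\text{(a)}\ \ \partial_tF\ge-C_1\|\nabla_yF\|\qquad\text{or}\qquad\text{(b)}\ \ \sqrt{F/T}\le C_1\|\nabla F\| . \tag{16}
$$

For $t\ge0$ we have $\partial_tF=b'\ge0$, so (a) holds.

For $t\le-4T$ we have $\chi_1\le CQ/T_1^2$. Hence $F\le b+CQ$ and $2\sqrt{b/T}=|b'|\le|\partial_tF|+C\sqrt Q$. Now (14) gives (b).

Let $-4T\le t\le0$, and let $a,r$ refer to the top well. Put $G=\pi a\sqrt{\chi_1(1-\chi_1)}/r$, so that $G\le\|\nabla_yF\|$. Let $\omega=a'+b'\ge0$ be the rate of transfer in a merge, which is zero at other times. Let $\chi_2\le\chi_1$ be the profile of the highest wall. By (15),

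$$
\partial_tF=b'+a'\chi_1-\omega\chi_2+E,\qquad|E|\le CG,\qquad a'\min\{\chi_1,1-\chi_1\}\le CG .
$$

If $\chi_1\ge1/2$, then

$$
\partial_tF\ge b'(1-\chi_1)-CG\ge-a'(1-\chi_1)-CG\ge-CG,
$$

which is (a).

If $\chi_1<1/2$, then all profiles are less than $1/2$, and a wall being merged has profile $0$ by nesting. Hence $2\sqrt{b/T}=|b'|\le|\partial_tF|+CG$. All other wells have $a\ge r^2/T$, so (14) gives $\|\nabla_yF\|^2\ge(F-b)/T$. This is (b).

**The function $f$.** Put $\theta=1/(4C_1)$ and

$$
f=\big(\sqrt F+\theta t/\sqrt T\big)^2,\qquad x^0=(-4T,0).
$$

Since $|t|\le\sqrt{TF}$, we have $f\ge(1-\theta)^2F$, $f^*=0$ and $\Delta=16T(1-\theta)^2$. Consequently,

$$
f(x)\le\delta\Delta\quad\Longrightarrow\quad F(x)\le16T\delta . \tag{17}
$$

Let $e_t$ be the unit vector of the $t$-axis. Where $F>0$,

$$
2\sqrt F\,\nabla\sqrt f=\nabla F+2\theta\sqrt{F/T}\,e_t .
$$

The norm of the right-hand side is at least $2\theta\sqrt{F/T}/(1+C_1)$ in case (a) of (16), and at least $\sqrt{F/T}/(2C_1)$ in case (b). So $\|\nabla f\|^2\ge f/(CT)$.

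For smoothness it remains to examine $P=t\sqrt{F/T}$. Since $F\ge0$ is $C$-smooth, $\|\nabla F\|^2\le CF$. Hence $|P|\le F$ and $\|\nabla P\|\le C\sqrt F$, so $P$ is $C^1$ also at the zeros of $F$. In the half-spaces $t<0$ and $t>0$ we have $F>0$, and the second derivatives of $P$ are bounded by

$$
C\big(\|\nabla F\|/\sqrt F+\|\nabla^2F\|+\|\nabla F\|^2/F\big)\le C .
$$

Thus, for an absolute $C_2$, the function $f$ is $C_2$-smooth and satisfies (3) with $\mu=1/(C_2T)$. For $\kappa\ge\kappa_0:=C_2^2T_*$ we take $T=\kappa/C_2^2$.

### 4.5. The number of scalar queries for large condition numbers

The answer to a scalar query for $f$ is determined by $t$, $F$, $\partial_tF$, $\|\nabla_yF\|$ and one directional derivative of $F$ in $y$.

**Truncations.** Let $\tau$ be the end of a move. Call the walls present during that move *old*. For $t>\tau$, call all other wells *new*. Define $F_\tau$ by replacing, for $t>\tau$, the profile of every new well in (12) by $1$. Then $F_\tau\ge F$, and $F_\tau$ depends only on the directions drawn before $\tau$. We say that $x$ is *beyond* $\tau$ if $F(x)<F_\tau(x)$.

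**(T1)** If $x$ is not beyond $\tau$, the answer at $x$ can be computed from $F_\tau$. For $t\le\tau$ this is clear, using left derivatives at $t=\tau$. For $t>\tau$, the point $x$ minimizes $F_\tau-F$, so the gradients agree.

**(T2)** If $x$ is beyond $\tau$, then $t>\tau$ and $\|y-z\|<2r$ for the lowest new well. This follows from nesting. If $\tau$ ends an epoch, the converse also holds, and that well stays at the last target of the epoch.

**(T3)** A point beyond $\tau$ is beyond every earlier end of a move, because $F_\tau$ decreases as $\tau$ increases. Any point with $F(x)<b(\tau)$ is beyond $\tau$. Indeed, $b$ plus the total new depth is nondecreasing for $t>\tau$, so $F_\tau\ge b(\tau)$ everywhere.

**Locating a new well.** Call a block of generation $J$ a *leaf*. A leaf $w$ has a single move, with direction $u_w$ and end $\tau_w$. Let $I_J\subset\dots\subset I_0$ be the time intervals of the blocks containing $w$. Regard its epoch as generation $-1$, and put $I_{-1}=\mathbb R$. The *type* of a time $t>\tau_w$ is the largest $j$ with $t\in I_j$.

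At a time of type $j$, consider the centre and radius $(z,r)$ of the lowest new well. This pair is either a target of the generation-$j$ ancestor of $w$, or a convex combination of such a target and the last target of the preceding sub-block. The directions of these targets are drawn after $u_w$, except that $u_w$ itself can occur for $j\in\{J-1,J\}$.

For each such target, the ratio of its radius to the corresponding $R$ is at most $2T_j^{-1/20}$. Indeed, this ratio is at most $T_{j+3}/T_{j+2}$ or $T_{j+4}/T_{j+3}$, or it equals $2^{-H}\le2T_{-1}^{-1/20}$.

One of the at most two targets contributes at least $r/2$ to the radius. Its direction $u$ therefore enters $z$ with a coefficient of at least $rT_j^{1/20}/8$. We call $u$ the *designated* direction; which direction it is depends only on $t$. By (T2), for large $A$,

$$
x\text{ is beyond }\tau_w\quad\Longrightarrow\quad\|u-v\|\le16T_j^{-1/20}\le T_j^{-1/21}\le\tfrac12, \tag{18}
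$$

where $v$ is determined by $x$ and the directions other than $u$.

**One epoch.** Fix an epoch, the directions of all earlier epochs, and an integer $1\le h\le H-1$. Let $W$ be the set of leaves in the first $h$ stages of the epoch. Put $\gamma=10^{-4}A^{-2}$ and $M=\gamma nhT/8$. We prove that, for any strategy with at most $M$ queries,

$$
\mathbb P\big(\text{some query is beyond }\tau_w\text{ for all }w\in W\big)\le1/100 . \tag{19}
$$

Put $M_j=\gamma n2^{J-j}T_j$ for $0\le j\le J$, and $M_{-1}=M$. Call a leaf *cheap* if, for each $j$, at most $M_j$ queries have $t\in I_j$.

These stages contain at least $hT/(2T_j)$ disjoint blocks of generation $j\ge0$, each with the same number of leaves. At most $M/M_j$ of them receive more than $M_j$ queries, which is a fraction of at most $2^{j-J}/4$. Summing over $j$, at least half of the leaves in $W$ are cheap in every run. By averaging over $W$, it suffices to prove for each $w$ that

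$$
\mathbb P(w\text{ is cheap and some query is beyond }\tau_w)\le1/200 . \tag{20}
$$

Consider the auxiliary run in which all answers are computed from $F_{\tau_w}$, stopped just before a limit $M_j$ would be exceeded. By (T1), on the event in (20) this run also makes a query beyond $\tau_w$. Its queries depend only on $u_w$ and the earlier directions. We split them into two groups.

First take the queries whose designated direction is drawn after $u_w$. By (18) and (F1), such a query of type $j$ is beyond $\tau_w$ with probability at most $T_j^{-(n-2)/21}$. For large $A$ we have $M_j\le nT_j^{1.1}$, and $nT_j^{-(n-2)/21}$ decreases in $n$. The total probability is thus at most

$$
\sum_{j=-1}^J30\,T_j^{1.1-4/3}\le1/400 .
$$

Next take the queries with designated direction $u_w$, and condition on all other directions. An auxiliary answer depends on $u_w$ only if $t$ lies in the move of $w$. There the top centre is $z+\lambda Ru_w/2$, where $z$ and $R$ belong to $w$. Measuring $u_w$ against $y-z$ determines $F$ and $\partial_tF$. It also determines $g_0$ and $\lambda_0$ such that $\nabla_yF=g_0+\lambda_0u_w$. Two more measurements complete the answer.

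For each query with designated direction $u_w$, we add one measurement against the vector $v$ of (18). All the queries concerned have $t\in I_{J-1}$, so there are at most $3M_{J-1}$ measurements in total. Since $T_{J-1}\le A^2$, (F2) bounds the probability for this group by

$$
4M_{J-1}/(n-1)\le9\gamma A^2\le1/400 .
$$

This proves (20), and hence (19).

**All epochs.** Put $S=\lceil\log_4(1/\delta)\rceil-1\ge\frac12\log_4(1/\delta)$. By (17), a $\delta\Delta$-solution has $F<16T4^{-S}$, which is the value of $b$ at the end of stage $S-1$. By (T3), it is beyond the end of every move in the first $S$ stages.

If $S<H$, take $K=1$ and apply (19) with $h=S$.

If $S\ge H$, take $K=\lfloor S/H\rfloor$ and $h=H-1$. Let $\nu_0=1$, and for $k\ge1$ let $\nu_k$ be the index of the first query beyond the end of epoch $k-1$. By (T1) and (T2), the run up to the choice of that query depends only on the directions of epochs $0,\dots,k-1$. Condition on them and apply (19) to epoch $k$ and the $\lfloor M\rfloor$ queries starting with query $\nu_k$. By (T3), this gives the hypothesis of (F3) with $M'=\lfloor M\rfloor$. For large $T_*$ we have $KM'/2\ge\gamma nTS/128$.

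In both cases, $\gamma nTS/128$ queries find a $\delta\Delta$-solution with probability at most $1/50$. Since $T=\kappa/C_2^2$, this completes the proof of (H).

### 4.6. Passage to a relative gradient error

Take the function from (H) with $\delta=\varepsilon/\Delta$. Translating and rescaling its argument and values gives any prescribed $L$, $\Delta$ and $x^0$, without changing $\kappa$. Put

$$
p=\min\{n,\ \lceil2(1-\alpha^2)n\rceil+2\}\le5n/m .
$$

Answer a call at a new point $x$ as follows. Let $g=\nabla f(x)$. Draw independent uniformly distributed $p$-dimensional subspaces until the orthogonal projection $\Pi$ onto one of them satisfies

$$
\|\Pi g\|^2\ge(1-\alpha^2)\|g\|^2 .
$$

Return $\Pi g$. Then $\|\Pi g-g\|^2=\|g\|^2-\|\Pi g\|^2\le\alpha^2\|g\|^2$, so (4) holds. A repeated call receives the same answer.

Testing one subspace takes $p$ scalar queries. If $p=n$ or $g=0$, the first test succeeds. Otherwise $\xi=\|\Pi g\|^2/\|g\|^2$ has the distribution $\mathrm{Beta}(p/2,(n-p)/2)$, and

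$$
\mathbb P(\xi<1-\alpha^2)\le(1-\alpha^2)\,\mathbb E\,\xi^{-1}=(1-\alpha^2)\frac{n-2}{p-2}\le\frac12 .
$$

So a method with $N\ge1$ calls, together with one query at its output, can be simulated by at most $2pN+1\le11nN/m$ scalar queries in expectation.

Suppose that $N\le c_0m\kappa\ln(\Delta/\varepsilon)/220$. By Markov's inequality, the simulation exceeds the budget in (H) with probability at most $1/20$. The method therefore succeeds with probability at most $1/20+1/50=0.07$.

It remains to make the inexact gradient a fixed map. Partition $\mathbb R^n$ into cubes so small that, with probability at least $0.98$, distinct call points of the simulated run lie in distinct cubes. Attach an independent sequence of random subspaces to each cube in advance. Define $\tilde\nabla f(x)$ by the above rule, using the sequence of the cube containing $x$. If no subspace qualifies, put $\tilde\nabla f(x)=\nabla f(x)$.

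The two runs can be coupled so that they agree until two distinct call points share a cube. With this map the method thus succeeds with probability at most $0.09$. By averaging, the same holds for some fixed admissible pair. We have proved our main result.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge30$, $\kappa=L/\mu\ge2$, $\alpha\in[0,1)$ and $0<\varepsilon\le\Delta/8$. Suppose that a method, possibly randomized and knowing all these parameters, makes at most $N\ge1$ oracle calls. Suppose also that it returns an $\varepsilon$-solution with probability at least $1/10$ for every admissible pair with $f(x^0)-f^*=\Delta$. Then*

$$
N\ge c\,\min\Big\{n,\frac1{1-\alpha^2}\Big\}\,\frac L\mu\,\ln\frac\Delta\varepsilon .
$$

**Remark 4.** With $\eta=1/2$ and $h_0=1/(2L)$, Theorem 1 matches this bound. The deterministic and randomized minimax complexities are therefore both $\Theta(m\kappa\ln(\Delta/\varepsilon))$. With an arbitrary $h_0$, Algorithm 1 pays only an additional $O(m(1+|\ln(Lh_0)|))$ calls.

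**Remark 5.** If $1-\alpha^2\ge1/n$, correcting the inexact gradient by function values improves the worst case by at most a constant factor. If $1-\alpha^2\le1/n$, the inexact gradient improves on finite differences by at most a constant factor.

## 5. Conclusion

We have sharpened both conclusions of the main theorem of [6] to optimal ones and extended them from $\alpha<1/2$ to all $\alpha<1$. A relative gradient error multiplies the complexity of smooth PL minimization by a factor of order $\min\{n,(1-\alpha)^{-1}\}$, and no randomized method avoids this factor. One deterministic method attains it without knowing $L$, $\mu$ or $\alpha$. The same method has a trajectory bound that does not depend on $L$ and whose leading constant cannot be improved by any deterministic method with the same information.

We have not tried to optimize the constant $c$, which is very small, or the restriction $n\ge30$. The exact complexity in smaller dimensions and the validity of Theorem 2 for randomized methods are not settled here.

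## References

1. Polyak B.T. Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.* 3(4), 864–878 (1963).
2. Yue P., Fang C., Lin Z. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, PMLR 195, 2948–2968 (2023).
3. Polyak B.T. *Introduction to Optimization.* Optimization Software, New York (1987).
4. Berahas A.S., Cao L., Choromanski K., Scheinberg K. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Found. Comput. Math.* 22, 507–560 (2022).
5. Ajalloeian A., Stich S.U. On the convergence of SGD with biased gradients. arXiv:2008.00051.
6. Puchinin S.M., Stonyakin F.S. Gradient-type method for optimization problems with Polyak–Łojasiewicz condition: relative inexactness in gradient and adaptive parameters setting. arXiv:2307.14101.
7. Vasin A., Tyurin A., Gasnikov A. Adaptive first-order methods with composite gradient error. arXiv:2610.24863.
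8. Ryabchenko A., Qian J., Mou W. Adaptively incorporating directional hints into zeroth-order optimization. arXiv:2609.08277.
9. Vasin A., Gasnikov A. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643.
10. Armijo L. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific J. Math.* 16, 1–3 (1966).
11. Absil P.-A., Mahony R., Andrews B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 531–547 (2005).
12. Vavasis S.A. Black-box complexity of local minimization. *SIAM J. Optim.* 3, 60–80 (1993).
13. Bubeck S., Mikulincer D. How to trap a gradient flow. *COLT* (2020).
14. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
15. Carmon Y., Duchi J.C., Hinder O., Sidford A. Lower bounds for finding stationary points I. *Math. Program.* 184, 71–120 (2020).
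16. Xia Y., Yuan X.-T. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
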